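# A SHORT DERIVATION OF THE OPTIMAL LINEAR FILTERS FOR DITHERED UNIFORM ADCS

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Neuhaus, Shlezinger, Dörpinghaus, Eldar, and Fettweis on the linear pre-sampling and recovery filters that minimize the time-averaged mean squared error (TMSE) of a uniform analog-to-digital converter (ADC). As in their work, the input is wide-sense stationary with a power spectral density, the quantizer uses triangular dither, and overload is neglected. The proof cuts the amplitude spectrum of the input at a constant level, applies the Cauchy–Schwarz inequality to both parts, and completes two squares. It uses no Wiener filter, no exchange argument, and no optimality conditions from convex programming. It also identifies all optimal filter pairs and does not require a bandlimited input.

## 1. Introduction

An ADC loses information in two ways. Sampling superimposes frequencies that differ by a multiple of the sampling rate, and quantization adds an error whose power grows with that of the samples. Filters placed before and after the ADC affect both losses. Since the output depends on the product of the two filters, their joint design is a non-convex problem.

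Jointly optimal filters for noisy sampled systems were studied by Chan and Donaldson [1]. Tuqan and Vaidyanathan [2] treated quantization alone, with a noise variance proportional to the input variance. For sampling alone, the best filter passes the strongest frequency in each group of aliases; see [3]. Neuhaus et al. [4, Th. 1] obtained the optimum in closed form for a dithered, non-overloaded uniform ADC with a bandlimited stationary input. Their proof first derives the Wiener recovery filter and its error. It then removes aliasing by an exchange argument. Finally, it solves a concave program over functions through the Karush–Kuhn–Tucker (KKT) conditions, referring to [5] for their verification.

In this work, we replace these three optimization steps by one inequality, which holds for all pairs of filters. The optimal filters are its equality cases. This proves all of [4, Th. 1] under the same quantizer model, for any nonzero integrable power spectral density (PSD).

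Our ingredients have precedents. Bounding filtered noise by the Cauchy–Schwarz inequality is the classical half-whitening argument [6]. The closest method is that of Johannesson et al. [7, Lem. 2], who use this bound to reduce a causal discrete-time design to a convex problem in the product of the filters. Their model has no sampler, and their vector extension excludes rank constraints, which is the form that aliasing takes. The cut of the spectrum is a soft thresholding, familiar from matrix approximation with a nuclear norm penalty [8] or its square [9]. Our contribution is to let this cut handle aliasing and quantization together, so that no optimization problem remains.

Random quantities are set in sans-serif type. We write $j$ for the imaginary unit, $F^*$ for the complex conjugate, $\|F\|$ for the norm in $L^2(\mathbb R)$, and $(u)^+=\max(u,0)$. Relations between functions hold almost everywhere (a.e.), and integrals without a differential are over the frequency $f$.

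## 2. System Model

### 2.1. Acquisition System

We use the model of [4] without its bandwidth restriction. The input $\mathsf x(t)$ is real, zero-mean, and wide-sense stationary, with PSD $S$ and power $P=\int_{\mathbb R}S\in(0,\infty)$. It passes through a filter $H(f)$ and is sampled at rate $f_s=1/T_s$, which gives $\mathsf y[n]$.

The quantizer has $b$ bits, dynamic range $\gamma>0$, and step size $\Delta=2\gamma/2^b$. Its dither $\mathsf w[n]$ is i.i.d., independent of $\mathsf x$, and triangular on $[-\Delta,\Delta]$. As in [4], overload is neglected, so the output is

$$
\mathsf z[n]=\Delta\left(\left\lfloor\frac{\mathsf y[n]+\mathsf w[n]}{\Delta}\right\rfloor+\frac12\right)=\mathsf y[n]+\mathsf e[n]. \tag{1}
$$

The dynamic range is set by $\gamma^2=\eta^2\,\mathbb E\{(\mathsf y[n]+\mathsf w[n])^2\}$. Because the dither has variance $\Delta^2/6$, this rule is equivalent to

$$
\frac{\Delta^2}{4}=\kappa\,\mathbb E\{\mathsf y^2[n]\},\qquad \kappa=\frac{\eta^2}{2^{2b}-\frac23\eta^2}. \tag{2}
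$$

We assume $0<\eta^2<\frac32\,2^{2b}$, which is needed for (2) to define a step size.

### 2.2. Problem Formulation

A recovery filter $G(f)$ with impulse response $g$ produces

$$
\hat{\mathsf x}(t)=\sum_{n\in\mathbb Z}g(t-nT_s)\,\mathsf z[n]. \tag{3}
$$

As usual, filtering is defined through the frequency response. The remark after Appendix B shows that reading (3) as a mean-square limit gives the same theorem. We seek to minimize

$$
\mathrm{TMSE}(H,G)=\frac1{T_s}\int_0^{T_s}\mathbb E\{|\hat{\mathsf x}(t)-\mathsf x(t)|^2\}\,\mathrm dt. \tag{4}
$$

The minimum is over all *admissible* pairs: both filters are real, i.e., have conjugate-symmetric responses, and they satisfy $0<\int_{\mathbb R}|H|^2S<\infty$ and $\|G\|<\infty$. The last two conditions only say that $0<\gamma<\infty$ and that the quantization noise at the output has finite power.

## 3. Jointly Optimal Acquisition System

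We state the results in Subsection 3.1 and explain the argument in Subsection 3.2.

### 3.1. TMSE Minimizing Filters

Let $I=(-f_s/2,f_s/2)$, and let $\langle F\rangle(f)=\sum_{k\in\mathbb Z}F(f-kf_s)$ be the aliased version of a function $F\ge0$. For every $f_s$-periodic $\phi\ge0$, splitting $\mathbb R$ into translates of $I$ gives

$$
\int_{\mathbb R}\phi F=\int_I\phi\,\langle F\rangle. \tag{5}
$$

We first expand the square in (4), without optimizing either filter.

**Proposition 1.** *In the model of Section 2, let $(H,G)$ be admissible, and put $A=f_sG$, $B=H\sqrt S$, and $c=\kappa T_s$. Then*

$$
\mathrm{TMSE}(H,G)=P-2\,\mathrm{Re}\int_{\mathbb R}\sqrt S\,AB+\int_I r^2+c\,m^2, \tag{6}
$$

*where $r=\sqrt{\langle|A|^2\rangle\langle|B|^2\rangle}$ and $m=\|A\|\,\|B\|$. Only the term $\int_I r^2$ on the right can be infinite.*

*Proof.* See Appendix A. ∎

Next, define the periodic function $\tilde S(f)=\max_{k\in\mathbb Z}S(f-kf_s)$. Since $\int_I\langle S\rangle=P$, the maximum exists a.e. and $0<\int_I\tilde S\le P$. Let $\tilde k(f)$ be a maximizing index. We break ties in favor of the smallest $|f-kf_s|$, so that the selected frequencies form a symmetric set, as a real filter requires.

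**Theorem 1.** *Consider the model of Section 2 with fixed $f_s$ and $b$. Exactly one $\zeta>0$ satisfies*

$$
\kappa T_s\int_I\Big(\sqrt{\zeta\tilde S}-1\Big)^+=1, \tag{7}
$$

*and for this $\zeta$ the following statements hold.*

*(i) The minimum of (4) over the admissible pairs is*

$$
\mathrm{TMSE}_{\mathrm o}=\int_{\mathbb R}S-\int_I\frac{\big(\sqrt{\zeta\tilde S}-1\big)^+\,\tilde S}{\big(\sqrt{\zeta\tilde S}-1\big)^++1}. \tag{8}
$$

*(ii) It is attained by every real filter $H_{\mathrm o}$ such that, for $f\in I$ and with $0/0=0$,*

$$
|H_{\mathrm o}(f-kf_s)|^2=
\begin{cases}
\dfrac{\big(\sqrt{\zeta\tilde S(f)}-1\big)^+}{2^{2b}\,\tilde S(f)}, & k=\tilde k(f),\\[2mm]
0, & k\ne\tilde k(f),
\end{cases} \tag{9}
$$

*together with $G_{\mathrm o}=2^{2b}\zeta^{-1/2}\,T_s\sqrt S\,H_{\mathrm o}^*$.*

*(iii) An admissible pair is optimal if and only if, for some constant $\lambda>0$, the functions $A=f_sG$ and $B=H\sqrt S$ satisfy*

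$$
A=\lambda B^*,\qquad \lambda\langle|B|^2\rangle=\Big(\sqrt{\tilde S}-\zeta^{-1/2}\Big)^+,\qquad B=0\ \text{ wherever } S<\tilde S. \tag{10}
$$

*Proof.* See Appendix B. ∎

Parts (i) and (ii) contain [4, Th. 1], and part (iii) says in which sense the solution is unique. If the strongest alias is unique wherever $\zeta\tilde S>1$, then every optimal $|H|^2$ is a constant multiple of (9) on the set $\{S>0\}$. Tied aliases may share their power.

### 3.2. Discussion

In (6), the filters gain through the correlation term. They pay through the signal power $\int_I r^2$ and the noise power $cm^2$ at the output. To compare gain and cost, we choose a level $\theta>0$ and use

$$
\sqrt S\le\rho+\theta,\qquad\text{where }\ \rho=\Big(\sqrt{\tilde S}-\theta\Big)^+. \tag{11}
$$

Since $\rho$ is periodic, its share of the correlation is controlled by $r$, through Cauchy–Schwarz over the aliases of one frequency. Since $\theta$ is constant, its share is controlled by $m$, through Cauchy–Schwarz over all frequencies.

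Each optimization step of [4] thereby becomes one equality condition in (10). The first condition replaces the Wiener filter of [4, Prop. 1], and shows that at the optimum the recovery filter is matched to $H\sqrt S$. The second replaces the concavity and KKT argument. The third replaces the exchange argument of [4, Lem. 2]. In particular, we never form the Wiener error, whose denominator involves $H$ at all frequencies.

## 4. Examples

We first check the result on a two-level PSD. Let $f_s=1$, $b=2$, and $\eta^2=6$, so that $c=1/2$. Let $S$ equal $25$ for $|f|<1/4$, equal $1/4$ for $1/4<|f|<1$, and vanish elsewhere. Then $\zeta=1$, and (8) gives $12.875-10=2.875$. The optimal system passes only $|f|<1/4$, with overall gain $4/5$. Computed directly, its error is $0.375$ from the discarded band, $0.5$ from attenuation, and $2$ from quantization, which is the same total.

Next, let $S$ be constant for $|f|<f_{\mathrm{nyq}}/2$ and zero elsewhere, and put $W=\min(f_s,f_{\mathrm{nyq}})$. Then (7) and (8) give

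$$
\frac{\mathrm{TMSE}_{\mathrm o}}{P}=1-\frac{W}{f_{\mathrm{nyq}}\,(1+cW)},
$$

in agreement with [4, eq. (11)]. For $f_s=f_{\mathrm{nyq}}/2$, almost every frequency has two tied aliases, and (10) shows that $H=1$ is also optimal. Hence, in the presence of ties, an optimal filter need not be free of aliasing.

## 5. Conclusion

For a dithered uniform ADC with overload neglected, we obtained the optimal linear filters and the minimum TMSE of [4] from the Cauchy–Schwarz inequality and two completed squares. The argument covers every nonzero integrable PSD, and its equality cases give all minimizers.

## A. Proof of Proposition 1

*Quantization noise.* We first rederive the known moments of the error under triangular dither [10, 11]. Condition on the process $\mathsf x$, and write $\mathsf y[n]=\ell+u\Delta$, where $\ell$ is a nearest output level and $|u|\le\frac12$. Then $(\mathsf z[n]-\ell)/\Delta$ equals $\pm1$ with probability $\frac12(\frac12\pm u)^2$ and is zero otherwise. Its mean is $u$ and its variance is $\frac14$.

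Given $\mathsf x$, the errors $\mathsf e[n]$ are thus independent, with mean zero and variance $\Delta^2/4$. They are therefore white and uncorrelated with $\mathsf x$ and $\mathsf y$. By (2) and $\mathbb E\{\mathsf y^2[n]\}=\|B\|^2$, they add to (4) the term

$$
\frac{\Delta^2}{4T_s}\int_0^{T_s}\sum_n g^2(t-nT_s)\,\mathrm dt=\kappa\|B\|^2f_s\|G\|^2=c\,m^2. \tag{A1}
$$

*Signal error.* This is a standard averaging computation; cf. [12]. Without noise, the system maps the tone $e^{j2\pi ft}$ to $H(f)Z(t,f)e^{j2\pi ft}$, where

$$
Z(t,f)=\sum_n g(t-nT_s)\,e^{-j2\pi f(t-nT_s)}.
$$

By the spectral representation of $\mathsf x$, the noiseless mean squared error at time $t$ is $\int_{\mathbb R}S\,|1-HZ(t,\cdot)|^2$. The function $Z$ is $T_s$-periodic in $t$, with Fourier coefficients

$$
\frac1{T_s}\int_0^{T_s}Z(t,f)\,e^{j2\pi kf_st}\,\mathrm dt=f_s\int_{\mathbb R}g(t)\,e^{-j2\pi(f-kf_s)t}\,\mathrm dt=A(f-kf_s).
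$$

This is immediate for compactly supported $g$. It extends to $g\in L^2$ by Plancherel's theorem, since the terms of $Z$ are orthogonal on $[0,T_s]\times J$ for every interval $J$ of length $f_s$.

Hence $Z$ has time average $A$, and by Parseval's identity $|Z|^2$ has time average $\langle|A|^2\rangle$. By Tonelli's theorem and (5), the time-averaged noiseless error is

$$
\int_{\mathbb R}S\,\Big(1-2\,\mathrm{Re}(HA)+|H|^2\langle|A|^2\rangle\Big)=P-2\,\mathrm{Re}\int_{\mathbb R}\sqrt S\,AB+\int_I r^2. \tag{A2}
$$

If $\int_I r^2<\infty$, the correlation integral converges absolutely, because $\int_{\mathbb R}\sqrt S\,|AB|\le\sqrt P\,\|AB\|$ and $\|AB\|^2\le\int_I r^2$. If $\int_I r^2=\infty$, the error is infinite, because $|1-HZ|^2\ge\frac12|HZ|^2-1$. In that case the correlation integral need not exist, and we read the right sides of (A2) and (6) as $+\infty$; the last sentence of the proposition is meant in this sense. Adding (A1) and (A2) proves (6). ∎

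## B. Proof of Theorem 1

*The level.* Put $\theta=\zeta^{-1/2}$ and $\rho=(\sqrt{\tilde S}-\theta)^+\in L^2(I)$. Then (7) reads

$$
\int_I\rho=\theta/c. \tag{B1}
$$

As a function of $\theta\ge0$, the left side is finite, continuous, non-increasing, and positive at zero. So (B1) has exactly one positive solution, which we fix.

*The bound.* Take any admissible pair with finite TMSE. By (11), (5), and the Cauchy–Schwarz inequalities $\langle|AB|\rangle\le r$ and $\int_{\mathbb R}|AB|\le m$,

$$
\mathrm{Re}\int_{\mathbb R}\sqrt S\,AB\ \overset{\text{(a)}}{\le}\ \int_{\mathbb R}(\rho+\theta)\,|AB|\ \overset{\text{(b)}}{\le}\ \int_I\rho\,r+\theta m. \tag{B2}
$$

Inserting (B2) into (6) and completing the squares gives

$$
\mathrm{TMSE}(H,G)\ \ge\ \underbrace{P-\int_I\rho^2-\frac{\theta^2}{c}}_{=:L}\ +\int_I(r-\rho)^2+c\Big(m-\frac\theta c\Big)^2\ \ge\ L. \tag{B3}
$$

By (B1), $L=P-\int_I\rho(\rho+\theta)$. This is the right side of (8), because the second integrand there is $\rho\tilde S/(\rho+\theta)$, and $\tilde S=(\rho+\theta)^2$ wherever $\rho>0$.

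*Equality.* Suppose that (10) holds. Wherever $B\ne0$, we have $AB>0$, $\rho>0$, and $S=\tilde S$, hence $\sqrt S=\rho+\theta$. So (a) is an equality, and so is (b), since $|A|=\lambda|B|$. Moreover, $r=\lambda\langle|B|^2\rangle=\rho$ and $m=\lambda\|B\|^2=\int_I\rho=\theta/c$. Both squares vanish, and the TMSE equals $L$.

The pair $(H_{\mathrm o},G_{\mathrm o})$ satisfies (10) with $\lambda=2^{2b}\theta$. It is admissible, since $\|B\|^2=\theta/(c\lambda)$ and $A=\lambda B^*$. This proves (i) and (ii).

Conversely, suppose that the TMSE equals $L$. Then $r=\rho$, $m=\theta/c>0$, and (a) and (b) are equalities. Equality in (b) forces $\int_{\mathbb R}|AB|=\|A\|\|B\|$, so $|A|=\lambda|B|$ for a constant $\lambda>0$. Hence $\lambda\langle|B|^2\rangle=r=\rho$. Equality in (a) forces $AB>0$ and $\sqrt S=\rho+\theta\ge\sqrt{\tilde S}$ wherever $B\neq0$. Thus (10) holds, which proves (iii). ∎

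**Remark (the series (3)).** One may prefer to admit only pairs for which the symmetric partial sums of (3) converge in mean square for a.e. $t$. Passing to an a.e. convergent subsequence in the frequency domain shows that such a limit is the output used in Appendix A. Theorem 1 therefore holds for this smaller class as soon as it contains $(H_{\mathrm o},G_{\mathrm o})$.

For this pair, $Z(\cdot,f)$ has at most one nonzero Fourier coefficient, so $|Z|^2=\lambda\rho$. For a.e. $t$, the periodic function $f\mapsto e^{j2\pi ft}Z(t,f)$ thus lies in $L^4(I)$. By the theorem of M. Riesz, the Fourier series of an $L^p$ function converges in $L^p$ for $1<p<\infty$ [13]. Since the PSD of $\mathsf y[n]$ is proportional to $\rho\in L^2(I)$, Cauchy–Schwarz turns this $L^4$ convergence into mean-square convergence of the signal part of (3). The noise part converges by (A1).
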